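# A short proof of the Hu–Shen–Li convergence theorem for the Gauss–Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Shen and Li [J. Comput. Appl. Math. 219 (2008) 110–122] proved a Kantorovich-type theorem for the Gauss–Newton method in Euclidean spaces. It assumes Häußler's condition on the residual, Lipschitz and center Lipschitz conditions on the derivative, and maximality of the rank of the derivative at the initial point. We give a short, self-contained proof with the same criterion, radius and error estimate. The comparison of the steps with a majorizing sequence is replaced by the monotonicity of one quantity formed from the step lengths. The same argument gives convergence, in a possibly larger ball on which the hypotheses must hold, under a weaker restriction on the first step. A convergence ball around a zero is obtained as a consequence.

*Keywords:* Gauss–Newton method; Kantorovich theorem; Semilocal convergence; Local convergence; Moore–Penrose inverse

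## 1. Introduction

Consider a system $F(x)=0$, where $F:D\subseteq\mathbb R^n\to\mathbb R^m$ is Fréchet differentiable. For invertible derivatives, Kantorovich's theorem [9] guarantees the convergence of Newton's method from information near the initial point. Simplified proofs of it were given by Ortega [11], by Ferreira and Svaiter [5], and by Argyros and Ren [3]. For singular or rectangular derivatives one uses the Gauss–Newton method (GNM, cf. [4]),

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\ldots, \tag{1.1}$$

where $\dagger$ denotes the Moore–Penrose inverse.

Häußler [7] obtained a semilocal theorem for (1.1) under the condition

$$\|F'(y)^\dagger(I-F'(x)F'(x)^\dagger)F(x)\|\le\kappa\|x-y\|,\qquad 0\le\kappa<1. \tag{1.2}$$

Hu, Shen and Li [8, Theorem 3.1] sharpened his criterion and allowed for a center Lipschitz constant. Later work treats average Lipschitz conditions (Li, Hu and Wang [10]) and weaker sufficient conditions (Argyros and Hilout [2], Argyros and George [1]). The closest earlier simplification is that of Gonçalves and Oliveira [6], who adapt the method of [5] to (1.2) under a general majorant condition. Their Theorem 14 is the case of the theorem of [8] in which the two Lipschitz constants coincide.

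The proofs in [8] and [6] both have two stages. They first show that a scalar sequence $\{t_k\}$ increases to a zero of a function $\varphi$. They then show that $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$, using comparisons of fractions in [8] and a family of regions for the iterates in [6].

The proof below needs neither stage. We evaluate the quadratic $\varphi$ at the length $s_k$ of the polygon $x_0x_1\cdots x_k$ and observe that, with $p=\varphi''$,

$$E_k=\varphi(s_k)-(1-ps_k)\|x_{k+1}-x_k\|$$

starts at zero and never decreases. The inequality $E_k\ge E_0$ gives convergence, and the inequality $E_k\le\lim_jE_j$ gives the error estimate. The monotonicity and both consequences are read off from one Taylor expansion of $\varphi$. Only elementary calculus and linear algebra are assumed. Section 3 contains the proof and a variant with a different quadratic. Section 4 applies the variant near a zero of $F$.

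Several ingredients come from earlier work. The estimate of one step by the preceding one goes back to [7], and the constants are those of [8]. The inequality $E_k\ge0$ is the step bound that defines the regions of [6], taken at $s_k$ instead of $t_k$. For $\kappa=0$, $E_k$ is an affine function of the discriminant occurring in Kantorovich's recurrence relations, and (2.5) below appears in [5, Proposition 3]. Describing a rate of convergence by a function is Pták's idea [12]. The contribution here is to derive the whole theorem from the monotonicity of $E_k$.

## 2. Preliminaries

Let $\alpha,p>0$ and $0<q\le1$ satisfy $2p\alpha\le q^2$. Put

$$\varphi(t)=\frac p2t^2-qt+\alpha,\qquad \omega(r)=\frac p2r^2+(1-q)r.$$

The smaller zero of $\varphi$ is

$$t^*=\frac{q-\sqrt{q^2-2p\alpha}}{p}\in(0,1/p], \tag{2.1}$$

and Taylor's formula for $\varphi$ can be written as

$$\varphi(u)=\varphi(t)-(1-pt)(u-t)+\omega(u-t). \tag{2.2}$$

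The error estimate of [8] is expressed through the sequence

$$t_0=0,\qquad t_{k+1}=t_k+\frac{\varphi(t_k)}{1-pt_k}. \tag{2.3}$$

Define $g(0)=0$ and

$$g(r)=\frac{\omega(r)}{1-pt^*+pr}=\Bigl(\frac p2r+1-q\Bigr)\cdot\frac{r}{1-pt^*+pr}\qquad(r>0). \tag{2.4}$$

Both factors are positive and nondecreasing, so $g$ is nondecreasing. If $t_k<t^*$, then (2.2) with $t=t_k$ and $u=t^*$ turns (2.3) into

$$t^*-t_{k+1}=g(t^*-t_k)>0. \tag{2.5}$$

Hence $t_k$ is defined and (2.5) holds for all $k$.

Vectors carry the Euclidean norm and matrices the induced norm. Recall that $AA^\dagger$ and $A^\dagger A$ are the orthogonal projections onto $\operatorname{im}A$ and $(\ker A)^\perp$, and that

$$A^TAA^\dagger=A^T,\qquad \ker A^\dagger=\ker A^T. \tag{2.6}$$

The following bound is classical (cf. [13]). We include its proof.

**Lemma 2.1.** *Let $A,A_0$ be $m\times n$ matrices and let $\beta,\mu>0$. Suppose that $\operatorname{rank}A\le\operatorname{rank}A_0$, $\|A_0^\dagger\|\le\beta$ and $1/\beta-\|A-A_0\|\ge\mu$. Then the two ranks are equal and $\|A^\dagger\|\le1/\mu$.*

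**Proof.** For $z\in V=(\ker A_0)^\perp$ we have $\|z\|=\|A_0^\dagger A_0z\|\le\beta\|A_0z\|$, so $\|Az\|\ge\mu\|z\|$. Thus $\dim AV=\operatorname{rank}A_0\ge\operatorname{rank}A$, which forces $AV=\operatorname{im}A$ and equality of the ranks. Given $b$, choose $z\in V$ with $Az=AA^\dagger b$. Then

$$\|A^\dagger b\|=\|A^\dagger Az\|\le\|z\|\le\|Az\|/\mu\le\|b\|/\mu.\qquad\square$$

## 3. Semilocal convergence of the GNM

Write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls. In this section $B=B(x_0,\bar r)\subseteq D$, $F'(x_0)\ne0$, $K>0$ and $0\le K_0\le K$. For all $x,y\in B$ we assume (1.2) and

$$\operatorname{rank}F'(x)\le\operatorname{rank}F'(x_0), \tag{3.1}$$

$$\|F'(x)-F'(y)\|\le K\|x-y\|,\qquad \|F'(x)-F'(x_0)\|\le K_0\|x-x_0\|. \tag{3.2}$$

Integration along a segment gives

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\frac K2\|y-x\|^2. \tag{3.3}$$

On the boundary of $B$, the symbols $F$ and $F'$ denote the continuous extensions from $B$ (see Remark 3.1).

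Let $\alpha=\|F'(x_0)^\dagger F(x_0)\|$. We suppose $\alpha>0$, since otherwise the iteration is stationary. Let $\beta\ge\|F'(x_0)^\dagger\|$, with equality giving the setting of [8]. Define

$$p=\frac{\beta K}{1+(K-K_0)\alpha\beta},\qquad q=1-\frac{(1-\alpha\beta K_0)\kappa}{1+(K-K_0)\alpha\beta}=1-\kappa(1-p\alpha),$$

$$\Delta=\frac{(1-\kappa)^2}{\kappa^2-\kappa+1+\sqrt{2\kappa^2-2\kappa+1}}.$$

The number $\Delta\in(0,1)$ is the smallest solution $h$ of $2h=(1-\kappa+\kappa h)^2$. The first inequality in (3.4) below is a rearrangement of $p\alpha\le\Delta$. It therefore gives $0<q\le1$ and $2p\alpha\le q^2$, so that $t^*$ and $t_k$ are defined by (2.1) and (2.3).

**Theorem 3.1** (Hu, Shen and Li [8]). *Under the assumptions of this section, let*

$$\alpha\beta\le\frac{\Delta}{K-\Delta(K-K_0)}\quad\text{and}\quad t^*\le\bar r. \tag{3.4}$$

*Then the iterates (1.1) remain in $B(x_0,t^*)$ and converge to a point $x^*\in\overline B(x_0,t^*)$ with $F'(x^*)^\dagger F(x^*)=0$. Moreover,*

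$$\|x_k-x^*\|\le t^*-t_k\qquad\text{for all }k\ge0. \tag{3.5}$$

**Proof.** As long as $x_0,\ldots,x_k\in B$, put

$$d_k=\|x_{k+1}-x_k\|,\qquad s_0=0,\quad s_{k+1}=s_k+d_k,\qquad E_k=\varphi(s_k)-(1-ps_k)d_k.$$

With $t=s_k$, identity (2.2) becomes

$$(1-ps_k)(u-s_{k+1})=\omega(u-s_k)+E_k-\varphi(u). \tag{3.6}$$

We shall take $u=t^*$, then $u=s_{k+1}$, and finally $u=\lim_j s_j$.

*Step 1: monotonicity.* We show by induction that $s_k<t^*$ and $0=E_0\le\cdots\le E_k$. This holds for $k=0$, because $d_0=\alpha$. Assume it for $k$.

For $u=t^*$ the right side of (3.6) is positive. Hence $s_{k+1}<t^*$, and $x_{k+1}\in B$ because $\|x_{k+1}-x_0\|\le s_{k+1}$. Since $s_{k+1}\ge\alpha$,

$$\frac1\beta-K_0s_{k+1}\ge\frac1\beta+(K-K_0)\alpha-Ks_{k+1}=\frac Kp(1-ps_{k+1})>0.$$

By (3.1), (3.2) and Lemma 2.1, it follows that $(1-ps_{k+1})\|F'(x_{k+1})^\dagger\|\le p/K$. By (3.3),

$$F(x_{k+1})=(I-F'(x_k)F'(x_k)^\dagger)F(x_k)+w,\qquad \|w\|\le\frac K2d_k^2.$$

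Applying $F'(x_{k+1})^\dagger$ and using (1.2), we obtain

$$(1-ps_{k+1})d_{k+1}\le\frac p2d_k^2+\kappa(1-ps_{k+1})d_k\le\omega(d_k), \tag{3.7}$$

where the second inequality holds because $\kappa(1-ps_{k+1})\le\kappa(1-p\alpha)=1-q$. Now (3.6) with $u=s_{k+1}$ gives

$$E_{k+1}-E_k=\omega(d_k)-(1-ps_{k+1})d_{k+1}\ge0,$$

which completes the induction.

*Step 2: the limit.* By Step 1, $s=\sum_kd_k\le t^*$, so $x_k$ tends to some $x^*\in\overline B(x_0,t^*)$. By (2.6),

$$F'(x_k)^TF(x_k)=F'(x_k)^TF'(x_k)(x_k-x_{k+1})\to0.$$

Thus $F(x^*)\in\ker F'(x^*)^T=\ker F'(x^*)^\dagger$.

*Step 3: the error.* Let $L_k=s-s_k$ be the remaining length. Since $E_k\le\lim_jE_j=\varphi(s)$, identity (3.6) with $u=s$ gives $(1-ps_k)L_{k+1}\le\omega(L_k)$. As $1-ps_k\ge1-pt^*+pL_k$, we get

$$L_{k+1}\le g(L_k).$$

We have $L_0\le t^*-t_0$, and $g$ is nondecreasing. Hence (2.5) yields $\|x_k-x^*\|\le L_k\le t^*-t_k$ for all $k$. $\square$

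**Remark 3.1.** Three points concern the interpretation of the statement.

(a) The rank inequality (3.1), the choice of the smaller zero, and the denominator $1-pt_k$ in (2.3) are those used in the proofs of [8]. See Lemma 2.1, Proposition 2.1 and (3.21) there. They also agree with [6, Theorem 14]. Example 3.1 shows that the theorem is false if (3.1) is reversed, or if the denominator is read as $-\varphi'(t_k)$.

(b) Boundary values matter only when $t^*=\bar r$. The extensions exist because $F$ and $F'$ are Lipschitz on $B$. At a boundary point $x\in D$ they agree with the given values. For $F$ this is continuity. For $F'$, passing to the limit in (3.3) shows that the extension agrees with the derivative on all directions pointing from $x$ into $B$, and these span $\mathbb R^n$.

(c) The choice of norms enters the proof only through Lemma 2.1, which [8] quotes as its Proposition 2.1. The proof therefore applies to any norms for which that proposition holds.

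The second inequality in (3.7) serves only to match the constants of [8]. Omitting it leads to the following variant.

**Theorem 3.2.** *Under the assumptions of this section, replace (3.4) by*

$$2p\alpha\le1-\kappa\quad\text{and}\quad \tau:=\frac1p\left(1-\sqrt{1-\frac{2p\alpha}{1-\kappa}}\right)\le\bar r.$$

*Then the iterates (1.1) converge to a point $x^*\in\overline B(x_0,\tau)$ with $F'(x^*)^\dagger F(x^*)=0$.*

**Proof.** The number $\tau\in(0,1/p]$ is the smaller zero of

$$\psi(t)=\alpha-(1-\kappa)\Bigl(t-\frac p2t^2\Bigr).$$

Identity (2.2) holds for $\psi$ when $\omega$ is replaced by

$$\omega_t(r)=(1-\kappa)\frac p2r^2+\kappa(1-pt)r.$$

This is positive for $t<\tau$ and $r>0$. Moreover, $\omega_{s_k}(d_k)$ equals the middle member of (3.7) plus $\kappa pd_k^2/2$. Steps 1 and 2 therefore apply with $\psi$, $\tau$, $\omega_{s_k}$ in place of $\varphi$, $t^*$, $\omega$. $\square$

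**Remark 3.2.** The denominator of $\Delta$ is at least $\kappa^2+2(1-\kappa)$, so $\Delta<(1-\kappa)/2$ for $0<\kappa<1$. As $\kappa\to1$, we have $\Delta\sim(1-\kappa)^2/2$. For $\kappa=0.9$, for instance, the admissible value of $p\alpha$ rises from about $0.0055$ to $0.05$. On the other hand, $\tau$ can exceed $t^*$, and Theorem 3.2 does not assert (3.5). We do not compare its criterion with those of [1,2].

**Example 3.1.** (a) Let $F(\xi,\eta)=(\xi-\varepsilon,\ \xi^2(1+\eta))^T$ with $\varepsilon>0$, and take $x_0=0$ and $\bar r=2$. The derivative is invertible for $\xi\ne0$, while $F(x)\in\operatorname{im}F'(x)$ for $\xi=0$. Thus (1.2) holds with $\kappa=0$, and the reverse of (3.1) holds. We have $\alpha=\varepsilon$ and $\beta=1$, and $K=K_0$ can be chosen independently of $\varepsilon$. For small $\varepsilon$, (3.4) holds and $t^*\le2\varepsilon$. However, $x_1=(\varepsilon,0)^T$ and $x_2=x^*=(\varepsilon,-1)^T\notin\overline B(x_0,t^*)$.

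(b) Let $F(x)=(x,\ (1+x^2)/2)^T$ on $\mathbb R$, so that $K=K_0=1$. The left side of (1.2) equals

$$\frac{|1-x^2|\,|x-y|}{2(1+x^2)(1+y^2)},$$

so we may take $\kappa=1/2$. For small $x_0\ne0$ we have $p\alpha<\Delta$, and

$$x_{k+1}=-\frac{1-x_k^2}{2(1+x_k^2)}\,x_k$$

converges only linearly. Newton's sequence for $\varphi$ converges quadratically, so it cannot replace (2.3) in (3.5).

## 4. Local convergence of the GNM

Let $z\in D$ satisfy $F(z)=0$ and $F'(z)\ne0$. Let $K>0$ and put $R=1/(K\|F'(z)^\dagger\|)$. We follow the reduction used in [8, Theorem 4.1], with Theorem 3.2 as the semilocal result.

**Theorem 4.1.** *Suppose that $B(z,R)\subseteq D$ and that, on this ball, (1.2) holds, $F'$ is $K$-Lipschitz, and $\operatorname{rank}F'(x)\le\operatorname{rank}F'(z)$. If*

$$\|x_0-z\|<R\Bigl(1-\frac1{\sqrt{2-\kappa}}\Bigr),$$

*then the iterates (1.1) converge to a point $x^*\in B(z,R)$ with $F'(x^*)^\dagger F(x^*)=0$.*

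**Proof.** We may assume $\alpha>0$. Put $e=\|x_0-z\|$. By Lemma 2.1, $F'(x_0)$ and $F'(z)$ have the same rank, and $\|F'(x_0)^\dagger\|\le\beta:=1/(K(R-e))$. The assumptions of Section 3 thus hold with $K_0=K$ and $\bar r=R-e=1/p$.

By Taylor's estimate on $B(z,R)$, the vector $F(x_0)$ differs from $F'(x_0)(x_0-z)$ by at most $Ke^2/2$ in norm. Hence $\alpha\le e+pe^2/2$, and

$$1+2p\alpha\le(1+pe)^2=\Bigl(\frac R{R-e}\Bigr)^2<2-\kappa.$$

So $2p\alpha<1-\kappa$ and $\tau<1/p=\bar r$, and Theorem 3.2 applies. $\square$

The radius in [8, Theorem 4.1] is $R(1-1/\sqrt{1+2\Delta})$. The radius above equals it for $\kappa=0$ and, by Remark 3.2, is larger for $0<\kappa<1$.
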